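\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\obs}{\mathcal{G}_{\mathrm{ob}}}
\newcommand{\con}{\mathcal{G}_{\mathrm{con}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{Stabilizing Partially Observed Linear Systems:\\ A Short Proof of the Dimension-Free Sample Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Nakahira and Qu showed that their algorithm LTS-P stabilizes an unknown, partially observed linear system from a number of samples governed by the unstable modes and not by the state dimension. We give a short, self-contained proof for the same algorithm. The hardest part of the original analysis controls the conditioning of an unknown change of basis. The formulas of the algorithm commute with that change of basis, so the estimate is not needed. What remains is one Gaussian bound, one least-squares identity and one continuity argument. The proof has explicit constants, does not assume diagonalizability, and removes the stable spectral gap and two condition numbers from the sample bound. We also restore an additive $\log(1/\delta)$ term that the original proof uses and the original statement omits, and we show that the statement fails without it.
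\end{abstract}

\section{Introduction}

Many methods for learning a good controller start from one that already stabilizes the plant. This paper concerns the step before that, for the linear time-invariant (LTI) system
\begin{equation}\label{eq:lti}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+v_t,
\end{equation}
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^{d_u}$, output $y_t\in\mathbb R^{d_y}$ and independent noise $v_t\sim\mathcal N(0,\sigma_v^2I)$. The matrices are unknown, the state is hidden, and $A$ has $k\ge1$ eigenvalues outside the unit circle.

The algorithm LTS-P of Zhang, Nakahira and Qu \cite{ZNQ} fits a model of order $k$ to a late window of the impulse response and designs a robust controller for that model. Their main result \cite[Theorem 5.3]{ZNQ} says that, with the other system parameters fixed, $O(k^2)$ samples suffice for every $n$. The model matches the unstable dynamics only up to a change of basis $S$, and the hardest part of their proof bounds the singular values of $S$ from both sides \cite[Lemma B.1(b)]{ZNQ}. That argument compares two Hankel factors block by block in an eigenbasis and passes through inequalities for matrix square roots. It is the reason their theorem assumes diagonalizability. This suggests a question:

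\emph{Can the guarantee be proved knowing only that $S$ is invertible?}

\medskip\noindent\textbf{Contribution.}
It can. We run the algorithm's formulas in the coordinates of the true system before taking any norms, so the size of $S$ never appears. A single identity then bounds the errors in all three estimated matrices. In the control step, one lemma about stability margins replaces the use of Rouch\'e's theorem, two norm computations and the small gain theorem. Beyond standard linear algebra, the only result we quote is a tail bound for the singular values of a Gaussian matrix. Section~\ref{sec:main} compares the resulting theorem with the original one.

\medskip\noindent\textbf{Related Work.}
The closest work is \cite{ZNQ}, and we know of no other proof of its theorem. All comparisons refer to its arXiv version of March 2025.

\textit{Learn-to-stabilize.} For fully observed systems, learning only the unstable modes was studied in \cite{HWQ,ZNQ2}. From \cite{ZNQ} we take the algorithm and the three-step plan. We also keep its choice of $S$ with the accompanying factor bounds, its use of a relative error for the estimated matrix power, and its resolvent expansion. These pieces are short, and we prove them again here.

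\textit{System identification.} LTS-P is a variant of the Ho--Kalman method \cite{HK}, whose perturbation theory is often phrased through balanced realizations \cite{OO}. That a least-squares shift commutes with a change of basis is familiar from ESPRIT \cite{RK}. Huang and Liu \cite[Lemma 2.4]{HL} recently used this to shorten the stability analysis of ESPRIT. Their computation is our identity \eqref{eq:shift} for a one-step shift and a diagonal unitary state matrix. Our lower bound on the input matrix follows Zheng and Li \cite[Proposition 3.1]{ZL}.

\textit{Robust control.} Proving stability by deforming the plant, while the number of unstable poles stays fixed, is classical \cite{DS}. Lemma~\ref{lem:margin} is a state-space form of that argument.

\section{Problem Statement}

\textbf{Notations.} We write $\norm{X}$ for the spectral norm, $X^*$ for the adjoint, $X^\dagger$ for the pseudoinverse and $\sigma_{\min}(X)$ for the least singular value. If $X$ is a row or column of blocks, $X_{[i]}$ is its $i$th block and $X_{[i:j]}$ consists of blocks $i$ to $j$. The symbols $\lesssim$ and $\asymp$ hide numerical constants only. As in the main theorem of \cite{ZNQ}, there is no direct feedthrough from $u_t$ to $y_t$.

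\medskip\noindent\textbf{Learn-to-stabilize.} The learner runs $M$ independent rollouts of \eqref{eq:lti}, each of length $T$ and started at $x_0=0$. It then returns a controller.

\medskip\noindent\textbf{Goal.} The controller should stabilize \eqref{eq:lti} with probability at least $1-\delta$, and the number $MT$ of samples should not depend on $n$.

\subsection{Background on $H_\infty$ control}

A \emph{plant} is a real triple $P=(A',B',C')$, with transfer function $G(z)=C'(zI-A')^{-1}B'$. A \emph{controller} is a real state-space system $K(z)=D_K+C_K(zI-A_K)^{-1}B_K$, connected by $u=Ky$. Stability always means internal stability: $K$ \emph{stabilizes} $P$ if all eigenvalues of
\[
\begin{bmatrix}A'+B'D_KC'&B'C_K\\ B_KC'&A_K\end{bmatrix}
\]
lie in the open unit disk. By Schur complements, this matrix has characteristic polynomial
\begin{equation}\label{eq:chi}
\chi(z)=\det(zI-A')\,\det(zI-A_K)\,\det\bigl(I-G(z)K(z)\bigr).
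\end{equation}
If $K$ stabilizes $P$, the closed-loop transfer function $R=K(I-GK)^{-1}$ has no poles in $|z|\ge1$, and $\norm{R}_{H_\infty}=\max_{|z|=1}\norm{R(z)}$. Define the \emph{margin}
\[
b(P,K)=\begin{cases}1/\norm{K(I-GK)^{-1}}_{H_\infty}&\text{if $K$ stabilizes $P$,}\\ 0&\text{otherwise.}\end{cases}
\]
It is positive exactly when $K$ stabilizes $P$, and it does not depend on the state coordinates of $P$.

\section{Algorithm Idea}

This section and the next recall the construction of \cite{ZNQ}. As there, the eigenvalues of $A$ satisfy
$|\lambda_1|\ge\dots\ge|\lambda_k|>1>|\lambda_{k+1}|\ge\dots\ge|\lambda_n|$.

\subsection{Decomposition of dynamics}

Let the columns of $Q_1$ and $Q_2$ be orthonormal bases of the unstable and stable invariant subspaces. Define $N_i,B_i,C_i$ by $AQ_i=Q_iN_i$, $B=Q_1B_1+Q_2B_2$ and $C_i=CQ_i$. Then
\[
C(zI-A)^{-1}B=\underbrace{C_1(zI-N_1)^{-1}B_1}_{F(z)}+\underbrace{C_2(zI-N_2)^{-1}B_2}_{\Delta(z)}.
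\]
The algorithm estimates the unstable plant $P_{\mathrm u}=(N_1,B_1,C_1)$ and treats $\Delta$ as model error.

\subsection{Low-rank factorization of the lifted Hankel matrix}

Fix an even integer $m=2h$. The lifted Hankel matrix $H$ has blocks $CA^{m+i+j-2}B$ for $1\le i,j\le m$. Its unstable part is $\tilde\cO\tilde\cC$, where the block column $\tilde\cO$ and the block row $\tilde\cC$ are given by
\[
\tilde\cO_{[i]}=C_1N_1^{h+i-1},\qquad \tilde\cC_{[i]}=N_1^{h+i-1}B_1\qquad(1\le i\le m).
\]
Since $\tilde\cO_{[j+1:m]}=\tilde\cO_{[1:m-j]}N_1^j$, powers of $N_1$ can be read off by least squares. For a block column $X$ with $k$ columns, put
\[
Z_j(X)=X_{[1:m-j]}^\dagger X_{[j+1:m]}.
\]
If $X_{[1:m-j]}$ has full column rank, then $(X_{[1:m-j]}S)^\dagger=S^{-1}X_{[1:m-j]}^\dagger$ for every invertible $S$. Hence
\begin{equation}\label{eq:equiv}
Z_j(XS)=S^{-1}Z_j(X)\,S.
\end{equation}

\section{Algorithm}

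We describe LTS-P with $m$ block rows and $m$ block columns, the choice $p=q=m$ of the original theorem. The rollout length is $T=3m+2$.

\medskip\noindent\textbf{Step 1: Estimating the lifted Hankel matrix.}
Apply independent inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$. In each rollout, for $0\le t<T$,
\[
y_t=\Phi\bar u_t+v_t,\qquad \Phi=[\,0\ \ CB\ \ CAB\ \cdots\ CA^{T-2}B\,],
\]
where $\bar u_t\in\mathbb R^{Td_u}$ stacks $u_t,\dots,u_0$ followed by zeros. Let $\hat\Phi$ be the least-squares estimate of $\Phi$ from all $MT$ samples. Let $\hat H$ have blocks $\hat\Phi_{[m+i+j]}$ for $1\le i,j\le m$.\footnote{The display defining $\hat H$ in \cite{ZNQ} has one more block row and column than $H$. Keeping them multiplies the bound of Lemma~\ref{lem:hankel} by at most $3/2$, which the constant in \eqref{eq:m} still absorbs.}

\medskip\noindent\textbf{Step 2: Estimating the unstable plant.}
Truncate the singular value decomposition of $\hat H$ to its top $k$ terms, $\hat U\hat\Sigma\hat V^*$. Put $\hat\cO=\hat U\hat\Sigma^{1/2}$ and $\hat\cC=\hat\Sigma^{1/2}\hat V^*$, and define $\hat P=(\hat N_1,\hat B,\hat C)$ by
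\begin{equation}\label{eq:est}
\hat N_1=Z_1(\hat\cO),\qquad \hat C=\hat\cO_{[1]}\,Z_h(\hat\cO)^{-1},\qquad \hat B^*=(\hat\cC^*)_{[1]}\,Z_h(\hat\cC^*)^{-1}.
\end{equation}

\noindent\textbf{Step 3: Designing the controller.}
Return a controller $\hat K$ that maximizes $b(\hat P,\cdot)$. This is a standard $H_\infty$ design problem. Our proof tolerates an additive error $\epsilon_*$ in the maximization, with $\epsilon_*$ as in Assumption~\ref{ass:margin}, so the maximum need not be attained.

\section{Main Results}\label{sec:main}

We use the two assumptions of \cite{ZNQ}.

\begin{assumption}\label{ass:minimal}
The pair $(A,B)$ is controllable and the pair $(A,C)$ is observable.
\end{assumption}

\begin{assumption}\label{ass:margin}
For some $\epsilon_*>0$, there is a controller $K_*$ with $b(P_{\mathrm u},K_*)>\norm{\Delta}_{H_\infty}+3\epsilon_*$.
\end{assumption}

\noindent\textbf{Parameters of the unstable subsystem.}
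The plant $P_{\mathrm u}$ is a diagonal block of $(A,B,C)$, so it is controllable and observable as well. Let $\alpha\le k$ be the least integer for which the block column $\obs=(C_1N_1^j)_{0\le j<\alpha}$ and the block row $\con=(N_1^jB_1)_{0\le j<\alpha}$ both have rank $k$. Put
\begin{gather*}
\sigma=\min\{\sigma_{\min}(\obs),\sigma_{\min}(\con)\},\qquad g=\min\{|\lambda_k|-1,1\},\\
\epsilon=\min\{\epsilon_*,1\},\qquad \mu=\min\{\sigma\epsilon,1\}.
\end{gather*}

\noindent\textbf{The upper bound $L$.}
Let $L\ge1$ bound the norms of $B,C,N_1,B_1,C_1$, and suppose that for all integers $t\ge0$ and all $|z|=1$,
\begin{equation}\label{eq:L}
\norm{N_2^t}\le L,\qquad \norm{N_1^{-t}}\le Le^{-gt/4},\qquad \norm{(zI-N_1)^{-1}}\le L/g.
\end{equation}
The constant $L$ of \cite{ZNQ} qualifies, because $\frac12(1+|\lambda_k|^{-1})\le1-g/4\le e^{-g/4}$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:minimal} and~\ref{ass:margin} hold, and let $\delta\in(0,1)$. Suppose that $m$ is even, $T=3m+2$, and
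\begin{align}
m&\ge\max\Bigl\{2\alpha,\ \frac{144}{g}\log\frac{2L}{g\mu}\Bigr\},\label{eq:m}\\
M&\ge\Bigl(\frac{\sigma_v}{\sigma_u}\Bigr)^2\Bigl(d_u+d_y+2\log\frac2\delta\Bigr)+8d_uT+16\log\frac2\delta.\label{eq:M}
\end{align}
Then, with probability at least $1-\delta$, the estimates \eqref{eq:est} are well defined and the controller $\hat K$ returned by LTS-P stabilizes $(A,B,C)$.
\end{theorem}

With the other parameters fixed, this gives $MT=O(\alpha^2)=O(k^2)$.

\medskip\noindent\textbf{Comparison of rollout lengths.}
For small $|\lambda_k|-1$, $1-|\lambda_{k+1}|$ and $\epsilon_*$, the original theorem takes
\begin{equation}\label{eq:m-old}
m\asymp\max\Bigl\{\alpha,\ \frac{\log L}{1-|\lambda_{k+1}|},\ \frac1{|\lambda_k|-1}\log\frac{\kappa(\obs)\kappa(\con)L}{\sigma(|\lambda_k|-1)\epsilon_*}\Bigr\},
\end{equation}
where $\kappa$ is the condition number. It does not quantify ``small''. For us, $|\lambda_k|-1\le\frac12$ and $\epsilon_*\le\min\{1,1/\sigma\}$ suffice. Then $\mu=\sigma\epsilon_*$ and $L/(g\mu)\ge2$, so a numerical multiple of \eqref{eq:m-old} satisfies \eqref{eq:m}, even after deleting the middle term and both condition numbers. For arbitrary parameter values, \cite{ZNQ} refers to a longer formula. That formula always implies \eqref{eq:m} up to a numerical constant (Appendix~\ref{app:compare}).

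\medskip\noindent\textbf{Comparison of rollout numbers.}
The original theorem takes
\begin{equation}\label{eq:M-old}
M\asymp(\sigma_v/\sigma_u)^2(d_u+d_y)\log(m/\delta)+d_um.
\end{equation}
Its success probability is printed as $\delta$, a misprint for the $1-\delta$ of its proof. Formula \eqref{eq:M-old} covers every term of \eqref{eq:M} except the last. It covers the last too if $\sigma_u\lesssim\sigma_v$ or $\log(1/\delta)\lesssim d_um$. Without such a condition, \eqref{eq:M-old} is too small for any estimator (Proposition~\ref{prop:lower}). The original proof does require $M>8d_uT+4(d_u+d_y+4)\log(3T/\delta)$, which exceeds our last two terms combined. Thus \eqref{eq:M} asks for no more than that proof does.

\medskip\noindent\textbf{Non-diagonalizable case.}
Theorem~\ref{thm:main} allows any Jordan structure, which enters only through $L$, $\alpha$ and $\sigma$. The extension in \cite[Appendix E]{ZNQ} also multiplies the last term of \eqref{eq:m-old} by the size of the largest Jordan block.

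\section{Proof Outline}

\textbf{Proof Structure.} There is one lemma for each step of the algorithm. They are proved in Appendices~\ref{app:1}--\ref{app:3}, and Appendix~\ref{app:3} ends with the proof of the theorem.

\medskip\noindent\textbf{Step 1.} The unstable signal grows exponentially in $m$, so a polynomial bound on the error is enough. We do not even use the decay of the stable modes.

\begin{lemma}\label{lem:hankel}
If \eqref{eq:M} holds, then $\norm{\hat\cO\hat\cC-\tilde\cO\tilde\cC}\le10m^2L^3$ with probability at least $1-\delta$.
\end{lemma}

\noindent\textbf{Step 2.} In suitable coordinates, the estimated plant is exponentially close to the true one.

\begin{lemma}\label{lem:real}
Suppose that $h\ge\alpha$ and $\norm{\hat\cO\hat\cC-\tilde\cO\tilde\cC}\le\eta$. Put $s=\sigma/\norm{N_1^{-h}}$ and $\tau=8L\eta/s^2$. If $\tau\le\frac12$, then \eqref{eq:est} is well defined, and for some invertible real matrix $S$,
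\[
\max\bigl\{\norm{S^{-1}\hat N_1S-N_1},\ \norm{S^{-1}\hat B-B_1},\ \norm{\hat CS-C_1}\bigr\}\le(\sigma+2L)\tau.
\]
\end{lemma}

\noindent\textbf{Step 3.} Deforming a plant costs no more margin than the change in its transfer function.

\begin{lemma}\label{lem:margin}
Let $P_t$, $0\le t\le1$, be a continuous path of plants of fixed order, with transfer functions $G_t$. Suppose that no state matrix on the path has an eigenvalue on the unit circle, and that $\norm{G_t(z)-G_0(z)}\le\gamma$ for all $t$ and all $|z|=1$. Then $b(P_1,K)\ge b(P_0,K)-\gamma$ for every controller $K$.
\end{lemma}

We use this to carry $K_*$ from $P_{\mathrm u}$ to $\hat P$, to carry $\hat K$ back, and finally to add $\Delta$.

\begin{thebibliography}{99}
\bibitem{DSz} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, pages 317--366. North-Holland, 2001.
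\bibitem{DS} J. C. Doyle and G. Stein. Multivariable feedback design: Concepts for a classical/modern synthesis. \emph{IEEE Transactions on Automatic Control}, 26(1):4--16, 1981.
\bibitem{HK} B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik}, 14:545--548, 1966.
\bibitem{HWQ} Y. Hu, A. Wierman, and G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. In \emph{NeurIPS}, 2022.
\bibitem{HL} W. Huang and P. Liu. Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633, 2026.
\bibitem{OO} S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. arXiv:1806.05722, 2018.
\bibitem{RK} R. Roy and T. Kailath. ESPRIT: Estimation of signal parameters via rotational invariance techniques. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 37(7):984--995, 1989.
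\bibitem{ZNQ2} Z. Zhang, Y. Nakahira, and G. Qu. Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. In \emph{UAI}, PMLR 286:4889--4919, 2025.
\bibitem{ZNQ} Z. Zhang, Y. Nakahira, and G. Qu. Stabilizing linear systems under partial observability: Sample complexity and fundamental limits. arXiv:2503.16756, 2025. A conference version appeared in \emph{NeurIPS}, 2025.
\bibitem{ZL} Y. Zheng and N. Li. Non-asymptotic identification of linear dynamical systems using multiple trajectories. arXiv:2009.00739, 2020.
\end{thebibliography}

\appendix

\section{Proof of Step 1: The Hankel Matrix Error}\label{app:1}

We use the following bound \cite[Theorem II.13]{DSz}. Let $G$ be a $p\times q$ matrix of independent standard Gaussians, and let $t\ge0$. Then $\norm G\le\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$. If $p\le q$, then $\sigma_{\min}(G)\ge\sqrt q-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$.

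\begin{proof}[Proof of Lemma~\ref{lem:hankel}]
Let the columns of $U$ and $V$ be the $MT$ regressors and the corresponding noise vectors. Put $t=\sqrt{2\log(2/\delta)}$. The last regressors $\bar u_{T-1}$ of the $M$ rollouts form a $Td_u\times M$ submatrix of $U$ with independent $\mathcal N(0,\sigma_u^2)$ entries. Since $M\ge8(Td_u+t^2)\ge4(\sqrt{Td_u}+t)^2$, we have $\sigma_{\min}(U)\ge\sigma_u\sqrt M/2$ with probability at least $1-\delta/2$. On that event,
\[
\hat\Phi-\Phi=\bigl[VU^*(UU^*)^{-1/2}\bigr]\,(UU^*)^{-1/2}.
\]
The matrix $U^*(UU^*)^{-1/2}$ has orthonormal columns, and $V$ is independent of $U$. So, given $U$, the bracket is a $d_y\times Td_u$ matrix of independent $\mathcal N(0,\sigma_v^2)$ entries. With total probability at least $1-\delta$, therefore,
\[
\norm{\hat\Phi-\Phi}\le\frac{2\sigma_v(\sqrt{d_y}+\sqrt{Td_u}+t)}{\sigma_u\sqrt M}\le2\sqrt{T+2}\le4m,
\]
by Cauchy--Schwarz, \eqref{eq:M} and $m\ge2$.

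Next, $\norm{B_2}=\norm{B-Q_1B_1}\le2L$, so $\norm{C_2N_2^jB_2}\le2L^3$ for all $j\ge0$. Each block of $\hat H-\tilde\cO\tilde\cC$ thus has norm at most $4m+2L^3\le5mL^3$, and the whole matrix has norm at most $5m^2L^3$. Finally, $\hat\cO\hat\cC$ is a best approximation of $\hat H$ of rank at most $k$, so $\norm{\hat H-\hat\cO\hat\cC}\le\norm{\hat H-\tilde\cO\tilde\cC}$. The triangle inequality finishes the proof.
\end{proof}

\section{Proof of Step 2: The Dynamics Error}\label{app:2}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
The first $\alpha$ blocks of $\tilde\cO$ and $\tilde\cC$ are $\obs N_1^h$ and $N_1^h\con$. Hence $\tilde\cO_{[1:i]}$ and $\tilde\cC_{[1:i]}$ have rank $k$ and least singular value at least $s$ whenever $i\ge h$. Note also that $2\eta/s=\tau s/(4L)\le s/2$.

\emph{Choice of coordinates.} Put $E=\hat\cO\hat\cC-\tilde\cO\tilde\cC$ and $S=\hat\cC\tilde\cC^\dagger$. Since $\tilde\cC\tilde\cC^\dagger=I$,
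\[
X:=\hat\cO S=\tilde\cO+E\tilde\cC^\dagger.
\]
So $\norm{X-\tilde\cO}\le\eta/s$ and $\sigma_{\min}(X)\ge s/2$. In particular, $S$ is invertible. The matrix $Y:=S^{-1}\hat\cC$ satisfies $X(Y-\tilde\cC)=E(I-\tilde\cC^\dagger\tilde\cC)$, and the right side has norm at most $\eta$. Therefore
\begin{equation}\label{eq:factors}
\norm{X-\tilde\cO}\le2\eta/s,\qquad \norm{Y-\tilde\cC}\le2\eta/s.
\end{equation}

\emph{The shift identity.} Let $D=X-\tilde\cO$ and $j\in\{1,h\}$. As $m-j\ge h$, \eqref{eq:factors} gives $\sigma_{\min}(X_{[1:m-j]})\ge s/2$. Because $\tilde\cO_{[j+1:m]}N_1^{-j}=\tilde\cO_{[1:m-j]}$,
\begin{equation}\label{eq:shift}
W_j:=Z_j(X)N_1^{-j}-I=X_{[1:m-j]}^\dagger\bigl(D_{[j+1:m]}N_1^{-j}-D_{[1:m-j]}\bigr).
\end{equation}
Thus $\norm{W_j}\le\frac2s\cdot\frac{2\eta}s\,(L+1)\le\tau\le\frac12$, and $Z_j(X)=(I+W_j)N_1^j$ is invertible. By \eqref{eq:equiv}, so is $Z_j(\hat\cO)$. Using \eqref{eq:equiv} again and $X_{[1]}=C_1N_1^h+D_{[1]}$, we get
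\begin{align*}
S^{-1}\hat N_1S-N_1&=Z_1(X)-N_1=W_1N_1,\\
\hat CS-C_1&=X_{[1]}Z_h(X)^{-1}-C_1=\bigl(D_{[1]}N_1^{-h}-C_1W_h\bigr)(I+W_h)^{-1}.
\end{align*}
The first line has norm at most $L\tau$. Since $\norm{D_{[1]}N_1^{-h}}\le(2\eta/s)(\sigma/s)\le\sigma\tau/2$, the second has norm at most $(\sigma+2L)\tau$.

The shift argument used nothing about $X$ beyond \eqref{eq:factors} and $X=\hat\cO S$. It therefore applies equally to $Y^*=\hat\cC^*(S^*)^{-1}$, with $(\tilde\cC^*,N_1^*,B_1^*)$ in place of $(\tilde\cO,N_1,C_1)$. This gives $\norm{\hat B^*(S^*)^{-1}-B_1^*}\le(\sigma+2L)\tau$.
\end{proof}

\section{Proof of Step 3: Stability}\label{app:3}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
We may assume $b(P_0,K)>\gamma$. Then $K$ stabilizes $P_0$, and $R=K(I-G_0K)^{-1}$ satisfies $\gamma\norm R_{H_\infty}<1$. On the unit circle, $J_t=I-(G_t-G_0)R$ is therefore invertible, with $\norm{J_t^{-1}}\le(1-\gamma\norm R_{H_\infty})^{-1}$.

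Let $a_t$ and $\chi_t$ be the open-loop and closed-loop characteristic polynomials of $P_t$. From $I-G_tK=J_t(I-G_0K)$ and \eqref{eq:chi} we get an identity of rational functions,
\[
\chi_t=\frac{a_t}{a_0}\,\chi_0\,\det J_t.
\]
Every factor on the right is finite and nonzero on the unit circle. So no closed-loop eigenvalue meets the circle for any $t$. These eigenvalues vary continuously and start inside, so $K$ stabilizes $P_1$. Finally, $K(I-G_1K)^{-1}=RJ_1^{-1}$, which gives
\[
b(P_1,K)\ge\frac{1-\gamma\norm R_{H_\infty}}{\norm R_{H_\infty}}=b(P_0,K)-\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=g^2\epsilon/(18L^4)$. Call a plant $(N',B',C')$ \emph{close} if each of its matrices is within $r$ of the corresponding matrix of $P_{\mathrm u}$. The close plants form a convex set.

\emph{The estimate is close.} Work on the event of Lemma~\ref{lem:hankel}, and take $\eta=10m^2L^3$ in Lemma~\ref{lem:real}. By \eqref{eq:L}, $\tau\le80m^2L^6e^{-gm/4}/\sigma^2$. Since $\mu\le1$ and $\mu\le\sigma\epsilon\le\sigma$, we have $(\sigma+2L)/\sigma^2\le3L\epsilon/\mu^2$. Using $\max_{x\ge0}x^2e^{-x/8}<35$ and then \eqref{eq:m},
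\[
\frac{(\sigma+2L)\tau}{r}\le\frac{4320\,L^{11}}{g^2\mu^2}\,m^2e^{-gm/4}
\le\frac{4320\cdot35\,L^{11}}{g^4\mu^2}\,e^{-gm/8}
\le\Bigl(\frac{2L}{g\mu}\Bigr)^{18}e^{-gm/8}\le1.
\]
In particular $\tau\le\frac12$. By Lemma~\ref{lem:real}, $\hat P$ is close after a change of coordinates, which does not affect margins.

\emph{Close plants have close transfer functions.} Let $(N',B',C')$ be close and $|z|=1$. Write $\Psi=(zI-N_1)^{-1}$. Since $\norm\Psi\le L/g$ and $r\le g/(2L)$, the inverse $\Psi'=(zI-N')^{-1}$ exists and $\norm{\Psi'}\le2L/g$. Also $\norm{B'}\le2L$. Hence
\[
C'\Psi'B'-F(z)=(C'-C_1)\Psi'B'+C_1\Psi'(N'-N_1)\Psi B'+C_1\Psi(B'-B_1)
\]
has norm at most $(4+4+1)L^4r/g^2=\epsilon/2$. So the transfer functions of any two close plants differ by at most $\epsilon_*$ on the unit circle.

\emph{Margins.} Lemma~\ref{lem:margin} now applies, with $\gamma=\epsilon_*$, to the segment between $P_{\mathrm u}$ and $\hat P$ in either direction. It also applies, with $\gamma=\norm\Delta_{H_\infty}$, to the path
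\[
\Bigl(\diag(N_1,N_2),\ \begin{bmatrix}B_1\\B_2\end{bmatrix},\ [\,C_1\ \ tC_2\,]\Bigr),\qquad0\le t\le1,
\]
whose transfer function is $F+t\Delta$. At $t=1$ this is $(A,B,C)$ in other coordinates. At $t=0$ it has the same margins as $P_{\mathrm u}$, because the extra states are stable and do not reach the output. Therefore
\begin{align*}
b\bigl((A,B,C),\hat K\bigr)+\norm\Delta_{H_\infty}
&\ge b(P_{\mathrm u},\hat K)\ \ge\ b(\hat P,\hat K)-\epsilon_*\\
&\ge b(\hat P,K_*)-2\epsilon_*\ \ge\ b(P_{\mathrm u},K_*)-3\epsilon_*\ >\ \norm\Delta_{H_\infty}.
\end{align*}
The third inequality is the choice of $\hat K$, and the last is Assumption~\ref{ass:margin}. So $\hat K$ has positive margin on $(A,B,C)$, and hence stabilizes it.
\end{proof}

\section{Additional Comparisons with the Original Statement}\label{app:compare}

Nothing in this appendix is used to prove Theorem~\ref{thm:main}.

\medskip\noindent\textbf{The rollout length for arbitrary parameters.}
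Put $\ell=\log\frac{2|\lambda_k|}{|\lambda_k|+1}$, so that $\ell\le g$. The general requirement of \cite[Appendix C]{ZNQ} is that $m$ dominate several terms, among them $\alpha$, $\ell^{-1}\log L$ and $\ell^{-1}\log\Gamma$, where
\[
\Gamma=\frac{\sqrt{\kappa(\obs)\kappa(\con)}\,L^8}{\sigma\,\ell^{3/2}\min\{(|\lambda_k|-1)^2,|\lambda_k|-1\}\,\epsilon}\ \ge\ \frac{L}{\sigma g^{3/2}\epsilon}.
\]
The inequality uses $|\lambda_k|\le L$. These terms cover the parts $g^{-1}\log L$ and $g^{-1}\log(1/\mu)$ of \eqref{eq:m}. The remaining part, $g^{-1}\log(2/g)$, is at most $3\alpha$ if $g\ge\frac12$. If $g<\frac12$, apply $\obs$ to a unit eigenvector for $\lambda_k$ to get
\[
\sigma^2\le L^2\sum_{0\le j<\alpha}|\lambda_k|^{2j}\le L^2e^{2\alpha g}/g.
\]
Then $\Gamma\ge e^{-\alpha g}/g$, and so $g^{-1}\log(2/g)\le2\alpha+2g^{-1}\log\Gamma$.

\medskip\noindent\textbf{The confidence term.}
The last term of \eqref{eq:M} cannot simply be deleted.

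\begin{proposition}\label{prop:lower}
Let $d_u=d_y=1$ and $\sigma_u=1$, let $A$ have a real eigenvalue $\lambda>1$, and fix $M$ and $T$. There is $c>0$ such that, for every $\sigma_v\in(0,1]$, any rule that maps the data of Step~1 to a controller fails with probability at least $c\sigma_v^{MT}$ on one of the plants $(A,B,C)$ and $(A,B,-C)$.
\end{proposition}

\begin{proof}
For any controller, \eqref{eq:chi} shows that the two closed-loop polynomials sum to $2\det(zI-A)\det(zI-A_K)$, which vanishes at $\lambda$. A real monic polynomial with all roots in the open unit disk is positive at $\lambda$. So no controller stabilizes both plants.

With probability at least $(\sigma_v/3)^{MT}$, all inputs lie in $[-\sigma_v,\sigma_v]$. Given such inputs, the outputs of the two plants have laws $\mathcal N(\pm w,\sigma_v^2I)$, where $\norm w/\sigma_v$ is bounded independently of $\sigma_v$. Their total variation distance is then at most $1-c'$, for some $c'>0$ independent of $\sigma_v$. So the two conditional failure probabilities sum to at least $c'$.
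\end{proof}

Take $A=\diag(\lambda,\lambda')$ with $0<\lambda'<1<\lambda$, and $C=B^*=[\,1\ \ \beta\,]$. If $\beta\ne0$ and $\epsilon_*$ are small enough, both plants $(A,B,\pm C)$ satisfy all the hypotheses of \cite{ZNQ}, with the same parameters. Let $\sigma_v\to0$ with $\delta=\exp(-\sigma_v^{-2})$. Then \eqref{eq:m-old} stays fixed and \eqref{eq:M-old} stays bounded, while $c\sigma_v^{MT}$ eventually exceeds $\delta$. Hence \eqref{eq:M-old} alone cannot guarantee success with probability $1-\delta$.

\end{document}
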